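# A Short Proof of Contract Satisfaction for Concave Signal Temporal Logic Tasks under Funnel Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Saoud, Jagtap, Dimarogonas and Zamani proved that a closed-form funnel controller makes a control-affine subsystem satisfy its assume-guarantee contract in the uniform strong sense. We reprove this theorem by taking one limit, at the first time the state would touch the funnel boundary. No Lyapunov function, uniform estimate or enlarged contract is needed. We assume continuous dynamics, an input matrix of full row rank, a concave $C^1$ robustness function whose supremum exceeds the top of the funnel, and an initial state inside the funnel. These hypotheses are weaker than the original ones, and the guarantee is obtained for every continuous internal input. The result for networks then follows without circular reasoning. When the robustness functions also have bounded superlevel sets, we show in addition that closed-loop solutions exist for all time.

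## I. Introduction

Networks of physical systems are often required to meet timed specifications while each component uses only local measurements. Signal temporal logic (STL) [4] expresses such specifications. Assume-guarantee contracts [5] divide their verification among the components: each one promises a property as long as its neighbors behave as assumed. If the network has cycles, these promises depend on one another, and an additional argument is needed to combine them.

Liu, Saoud, Jagtap, Dimarogonas and Zamani [1] addressed this with *uniform strong satisfaction*, in which a guarantee outlasts its assumption by a fixed time. Their main theorem [1, Theorem 4.6] states that an explicit controller achieves this property for funnel contracts that encode concave STL tasks. The proof derives an inequality $\dot V\le-\kappa V+\eta$ for a transformed error, bounds its coefficients over the funnel, and studies the sublevel sets of $1-e^{-V}$. All of this is done for an $\varepsilon$-enlargement of the assumption. A separate proposition, based on uniform continuity, then turns weak satisfaction into uniform strong satisfaction.

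This paper gives a direct proof. The normalized error obeys a scalar equation $\dot z=\beta-\alpha k(z)$, where the gain $k$ diverges at the funnel boundary. At a first contact with the boundary, $\beta$ would be finite and $\alpha$ positive. The error would therefore be moving away from the boundary just before reaching it, which is impossible. The neighbors enter only through $\beta$, so their continuity is all that matters.

**Related work:** Gains that diverge at a prescribed boundary come from funnel control [6] and prescribed performance control [7]. Lindemann, Verginis and Dimarogonas [3] applied them to STL. Their Theorem 1 has the simplest earlier proof we know for this class of systems. It concerns a closely related controller with bounded disturbances and no contracts, and it uses a Lyapunov function with uniform bounds on the drift, input matrix and gradient. The journal extension [2] of [1] again bounds the transformed error and passes from weak to uniform strong satisfaction. Both [2] and [8] allow collaborative tasks, which we do not treat.

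The technique used here is not new. Testing invariance at the boundary goes back to Nagumo [9], and contradiction at a first violation time is used in prescribed performance control, for example by Zhang and Yang [10] and by Mishra and Jagtap [11]. It is also well known that singular gains reject bounded disturbances of unknown size [6], [12]. Our contribution is to show that this reasoning replaces both layers of the proof in [1]:

- *For the controller*, continuity at one instant replaces the estimates over the whole funnel in [1], [3]. Lipschitz continuity and bounded superlevel sets are consequently not needed for the theorem.
- *For the contracts*, the guarantee holds whether or not the assumption does. Trajectory enlargements, the weak-to-strong proposition and the composition rule all drop out of the argument.

## II. Preliminaries and Problem Formulation

**Notation:** The norm $\|\cdot\|$ is Euclidean, gradients are column vectors, and $\mathbf 1_n\in\mathbb R^n$ has all entries equal to one. Bold letters denote signals, and $[v_j]_{j\in S}$ denotes a stacked vector.

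### A. Signal temporal logic

A predicate is an inequality $\mathcal P(x)\ge0$ with $\mathcal P$ of class $C^1$. Let $\psi$ be a conjunction of predicates and negated predicates. The tasks considered in [1] are

$$
\phi=\mathsf G_{[a,b]}\psi,\qquad \phi=\mathsf F_{[a,b]}\psi,\qquad \phi=\mathsf F_{[a,b]}\mathsf G_{[\bar a,\bar b]}\psi. \tag{1}
$$

A signal satisfies the first if $\psi$ holds throughout $[a,b]$, and the second if $\psi$ holds at some time in $[a,b]$. It satisfies the third if $\psi$ holds throughout $[s+\bar a,s+\bar b]$ for some $s\in[a,b]$.

The robustness function $\rho^\psi$ equals $\mathcal P$ for a predicate and $-\mathcal P$ for its negation. For conjunctions we use, as in [1], the smooth expression $-\ln(e^{-\rho^{\psi_1}}+e^{-\rho^{\psi_2}})$, which is at most $\min(\rho^{\psi_1},\rho^{\psi_2})$. Thus $\rho^\psi$ is $C^1$, and $\psi$ holds wherever $\rho^\psi>0$.

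### B. Interconnected control systems

**Definition 2.1** (Subsystem and interconnection). For $i\in I=\{1,\dots,N\}$, the subsystem $\Sigma_i$ is

$$
\dot{\mathbf x}_i=f_i(\mathbf x_i)+g_i(\mathbf x_i)\mathbf u_i+h_i(\mathbf w_i), \tag{2}
$$

with state in $\mathbb R^{n_i}$, control in $\mathbb R^{m_i}$ and internal input in $\mathbb R^{p_i}$. A *trajectory* is a triple $(\mathbf x_i,\mathbf u_i,\mathbf w_i)$ on $\mathbb R_{\ge0}$ that satisfies (2) almost everywhere, with $\mathbf x_i$ locally absolutely continuous and $\mathbf w_i$ continuous. Given neighbor sets $\mathcal N_i\subseteq I\setminus\{i\}$, a trajectory of the *interconnection* $\Sigma$ is a family of subsystem trajectories with $\mathbf w_i=[\mathbf x_j]_{j\in\mathcal N_i}$.

Trajectories in [1] are also defined on all of $\mathbb R_{\ge0}$, and all three signals are absolutely continuous there. Each of them is therefore a trajectory in our sense.

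**Problem 2.2.** Given a task $\phi_i$ of the form (1) on the state of each $\Sigma_i$, show that the local controllers of [1] satisfy their contracts and enforce $\phi=\bigwedge_{i\in I}\phi_i$ on $\Sigma$.

## III. Assume-Guarantee Contracts and Compositional Reasoning

This section recalls the framework of [1], [3].

### A. Funnels for STL tasks

Let $\psi_i$ be the non-temporal part of $\phi_i$, and write $\rho_i=\rho^{\psi_i}$. Fix a number $\rho_i^{\max}$ and a function

$$
\gamma_i(t)=(\gamma_i^0-\gamma_i^\infty)e^{-l_it}+\gamma_i^\infty,\qquad \gamma_i^0\ge\gamma_i^\infty>0,\quad l_i\ge0.
$$

The *funnel* at time $t$ is

$$
G_i(t)=\{x:\ \rho_i^{\max}-\gamma_i(t)<\rho_i(x)<\rho_i^{\max}\}. \tag{3}
$$

For the three tasks in (1), choose respectively $t_i^*=a$, $t_i^*\in[a,b]$ and $t_i^*\in[a+\bar a,b+\bar a]$. We say that the funnel *encodes* $\phi_i$ if

$$
\gamma_i(t_i^*)\le\rho_i^{\max}-r_i\quad\text{for some } r_i>0. \tag{4}
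$$

The parameter rules of [1, Section IV-A] ensure (4). Since $\gamma_i$ is non-increasing, a signal that stays in such a funnel has $\rho_i(\mathbf x_i(t))>r_i$ for all $t\ge t_i^*$. It therefore satisfies $\phi_i$; for the third task, take $s=t_i^*-\bar a$.

### B. Contracts and their composition

**Definition 3.1** (Contracts [1]). A contract $\mathcal C_i=(A_i,G_i)$ consists of sets $A_i(t)\subseteq\mathbb R^{p_i}$ and $G_i(t)\subseteq\mathbb R^{n_i}$, $t\ge0$. It is *uniformly strongly satisfied*, written $\Sigma_i\models_{us}\mathcal C_i$, if every trajectory admits $\delta_i>0$ such that, for all $t\ge0$,

$$
\mathbf w_i(s)\in A_i(s)\ \ \forall s\in[0,t]\quad\Longrightarrow\quad \mathbf x_i(s)\in G_i(s)\ \ \forall s\in[0,t+\delta_i].
$$

The contracts used for STL in [1] take $G_i(t)$ from (3) and $A_i(t)=\prod_{j\in\mathcal N_i}G_j(t)$.

For completeness we include the composition rule of [1], which applies to arbitrary contracts. Its proof is the original induction in condensed form, and nothing below depends on it.

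**Theorem 3.2** ([1, Theorem 3.4]). *Suppose that, for each $i\in I$, all trajectories of $\Sigma_i$ start in $G_i(0)$, $\Sigma_i\models_{us}\mathcal C_i$, and $\prod_{j\in\mathcal N_i}G_j(t)\subseteq A_i(t)$ for all $t$. Then every trajectory of $\Sigma$ has $\mathbf x_i(t)\in G_i(t)$ for all $i$ and all $t\ge0$.*

*Proof.* Fix a trajectory and put $\delta=\min_i\delta_i$. All guarantees hold at time $0$. If they all hold on $[0,n\delta]$, then so do all assumptions, and hence all guarantees hold on $[0,(n+1)\delta]$. Induction on $n$ finishes the proof. ∎

## IV. Decentralized Controller Analysis

We first prove the main theorem, then deduce the network result, and finally discuss existence of solutions.

### A. Local contract satisfaction

Define the normalized error and the gain by

$$
\hat e_i(x,t)=\frac{\rho_i(x)-\rho_i^{\max}}{\gamma_i(t)},\qquad
k(z)=\frac{1}{-z(1+z)}\,\ln\frac{1+z}{-z}\quad(-1<z<0).
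$$

Then $x\in G_i(t)$ exactly when $-1<\hat e_i(x,t)<0$. The function $k$ is continuous, and

$$
\lim_{z\downarrow-1}k(z)=-\infty,\qquad \lim_{z\uparrow0}k(z)=+\infty. \tag{5}
$$

With $d_i(t)=[\gamma_j(t)\mathbf 1_{n_j}]_{j\in\mathcal N_i}$, the controller of [1, eq. (7)] is

$$
u_i(x,t)=-g_i(x)^\top\left(\frac{k(\hat e_i(x,t))}{\gamma_i(t)}\,\nabla\rho_i(x)+h_i(d_i(t))\right). \tag{6}
$$

Here $k(\hat e_i)/\gamma_i$ is the product written $\mathcal J_i\epsilon_i$ in [1].

The feedback (6) is defined only inside the funnel. We therefore call a trajectory *closed-loop* if it starts in $G_i(0)$ and its control is given by (6) before the first time, if any, at which $\mathbf x_i(t)\notin G_i(t)$. The control is arbitrary from that time on, and it is not assumed to be bounded as that time approaches. Contract satisfaction under (6) refers to these trajectories.

**Assumption 4.1.** The maps $f_i,g_i,h_i$ are continuous, and $g_i(x)g_i(x)^\top$ is positive definite for every $x$. The $C^1$ function $\rho_i$ is concave, and $\rho_i^{\max}<\sup_x\rho_i(x)$.

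**Theorem 4.2.** *Let Assumption 4.1 hold. Every closed-loop trajectory of $\Sigma_i$ under (6), starting in $G_i(0)$, satisfies $\mathbf x_i(t)\in G_i(t)$ for all $t\ge0$. In particular, $\Sigma_i\models_{us}(A_i,G_i)$ under (6) for every choice of $A_i$, and any $\delta_i>0$ may be used.*

*Proof.* Drop the index $i$ and put $z(t)=\hat e(\mathbf x(t),t)$. This function is continuous and starts in $(-1,0)$. Suppose it leaves that interval, and let $\tau>0$ be the first time with $z(\tau)\in\{-1,0\}$.

On $[0,\tau)$ the right side of (2) is continuous, so $\mathbf x$ is $C^1$ there. Substituting (2) and (6) into $\gamma\dot z=\nabla\rho^\top\dot{\mathbf x}-\dot\gamma z$ gives

$$
\dot z=\beta-\alpha\,k(z), \tag{7}
$$

where

$$
\alpha=\frac{\|g^\top\nabla\rho\|^2}{\gamma^2},\qquad
\beta=\frac{\nabla\rho^\top\big(f+h(\mathbf w)-gg^\top h(d)\big)-\dot\gamma z}{\gamma},
$$

and $f,g,\nabla\rho$ are evaluated at $\mathbf x(t)$. These formulas define continuous functions on the closed interval $[0,\tau]$.

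Since $\rho(\mathbf x(\tau))\le\rho^{\max}<\sup\rho$, concavity gives $\nabla\rho(\mathbf x(\tau))\ne0$. As $gg^\top$ is positive definite, $\alpha(\tau)>0$.

Now let $t\uparrow\tau$ in (7) and use (5). If $z(\tau)=0$, then $\dot z(t)\to-\infty$, so $z(t)>0$ just before $\tau$. If $z(\tau)=-1$, then $\dot z(t)\to+\infty$, so $z(t)<-1$ just before $\tau$. Both contradict the choice of $\tau$.

Thus $\mathbf x(t)\in G(t)$ for all $t\ge0$, and the implication in Definition 3.1 holds for every $A$ and $\delta$. ∎

**Remark 4.3.** Theorem 4.2 contains [1, Theorem 4.6]: take $A_i(t)=\prod_{j\in\mathcal N_i}G_j(t)$. The controller and the initial condition are the same, and Assumption 4.1 follows from the hypotheses there. We have not used the remaining hypotheses of [1], namely local Lipschitz continuity, bounded superlevel sets and $\sup\rho_i>0$.

### B. Global task satisfaction

**Corollary 4.4.** *Suppose that every subsystem satisfies Assumption 4.1, starts in its funnel and uses (6). Then every closed-loop trajectory of $\Sigma$ lies in $\prod_{i\in I}G_i(t)$ for all $t\ge0$. If (4) holds for every $i$, the trajectory satisfies $\phi=\bigwedge_{i\in I}\phi_i$.*

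*Proof.* Each $\mathbf w_i=[\mathbf x_j]_{j\in\mathcal N_i}$ is continuous, so Theorem 4.2 applies to each subsystem separately. Section III-A gives the last statement. ∎

This recovers the network result of [1, Section IV-B] and settles Problem 2.2.

### C. Existence and boundedness of solutions

Contract satisfaction, here and in [1], is a property of trajectories defined on $\mathbb R_{\ge0}$. The following supplement shows that such trajectories exist. It also recovers the uniform distance from the boundary that appears within the proof in [1]. The argument uses two inner levels, as is standard in funnel control; see [6] and [13, Corollary 1].

**Proposition 4.5.** *Consider either (a) one subsystem under (6), with a given continuous $\mathbf w_i$ on $\mathbb R_{\ge0}$, or (b) the interconnection with (6) in every subsystem. For each subsystem involved, suppose that Assumption 4.1 holds, that $\rho_i$ has bounded superlevel sets, and that $\mathbf x_i(0)\in G_i(0)$.*

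*Then the closed-loop equation has a solution, and every solution extends to $\mathbb R_{\ge0}$. In case (b), and in case (a) with $\mathbf w_i$ bounded, each normalized error stays in a compact subset of $(-1,0)$ and each control is bounded.*

*Proof.* The closed-loop vector field is continuous on the open set $\Omega$ of pairs $(t,x)$ where the normalized errors lie in $(-1,0)$. (In case (a), extend $\mathbf w_i$ as a constant to $t<0$.) We use Peano's theorem and the extension theorem for continuous vector fields [14, Ch. II, Theorems 2.1 and 3.1]. They give a local solution and extend each solution to a maximal interval $[0,\omega)$. If $\omega<\infty$, the graph of that solution lies in no compact subset of $\Omega$.

Take a maximal solution. Each $\mathbf x_i$ stays in the compact set

$$
K_i=\{x:\ \rho_i^{\max}-\gamma_i^0\le\rho_i(x)\le\rho_i^{\max}\},
$$

on which $g_i^\top\nabla\rho_i\ne0$, as in the preceding proof of Theorem 4.2. Suppose that $\mathbf w_i$ is bounded on $[0,\omega)$. This is automatic in case (b), and also in case (a) when $\omega<\infty$.

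The functions $\gamma_i$, $1/\gamma_i$, $\dot\gamma_i$ and $d_i$ are bounded. Hence, in (7), $\beta$ is bounded and $\alpha$ has a positive lower bound. By (5), we can choose $-1<z_i^-<z(0)<z_i^+<0$ such that

$$
k(z_i^-)<\beta(t)/\alpha(t)<k(z_i^+)\qquad\text{for all } t\in[0,\omega).
$$

Then $\dot z>0$ whenever $z=z_i^-$, and $\dot z<0$ whenever $z=z_i^+$. Neither level can be reached for a first time. So $z$ stays between them, and (6) is bounded.

If $\omega$ were finite, the graph would lie in the compact subset of $\Omega$ defined by $0\le t\le\omega$, $x_i\in K_i$ and $z_i^-\le\hat e_i(x_i,t)\le z_i^+$ for each subsystem involved. Hence $\omega=\infty$. ∎

## V. Case Study

Consider the scalar subsystem $\dot x=u+w$ with one neighbor and the task $\mathsf G_{[0,1]}(1-x^2\ge0)$. Take $\rho(x)=1-x^2$, $\rho^{\max}=3/4$ and $\gamma\equiv1/2$. The funnel is $1/4<x^2<3/4$, and (4) holds with $r=1/4$. Here

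$$
z=\tfrac12-2x^2,\qquad u=4x\,k(z)-d,\qquad \dot z=-4x(w-d)-16x^2k(z).
$$

The input $w(t)=e^t\sin(e^t)$ is neither bounded nor uniformly continuous. Still, from any initial state in the funnel, solutions exist for all time and satisfy the task, by Proposition 4.5 and Theorem 4.2. Boundedness of the control is not claimed for this input.

The example also shows that invariance is not built into our definition of a closed-loop trajectory. Take $w=d$, replace $k$ by $-k$ in the controller, and start with $z(0)\in(-1/2,0)$. Since $k$ is positive and increasing on that interval,

$$
\dot z=16x^2k(z)\ge4k(z(0))>0.
$$

The state reaches the boundary in finite time. Holding it there with $u=-w$ gives a closed-loop trajectory of the reversed controller that violates the guarantee.

## VI. Conclusions

The main theorem of [1] follows from the scalar identity (7) and its limit at a first boundary contact. Under Assumption 4.1, a trajectory that starts in its funnel stays there for every continuous internal input, so the network result needs no composition rule. The argument relies on unrestricted control values and on tasks that depend only on the local state. It does not address input constraints or collaborative tasks, where assumptions on the neighbors may be essential.

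## References

[1] S. Liu, A. Saoud, P. Jagtap, D. V. Dimarogonas, and M. Zamani, "Compositional synthesis of signal temporal logic tasks via assume-guarantee contracts," *IEEE Conf. Decision and Control*, 2022. Numbering follows arXiv:2203.10041.

[2] S. Liu, A. Saoud, and D. V. Dimarogonas, "Controller synthesis of collaborative signal temporal logic tasks for multiagent systems via assume-guarantee contracts," *IEEE Trans. Automatic Control*, vol. 70, no. 9, pp. 5894–5909, 2025.

[3] L. Lindemann, C. K. Verginis, and D. V. Dimarogonas, "Prescribed performance control for signal temporal logic specifications," *IEEE Conf. Decision and Control*, 2017. arXiv:1703.07094.

[4] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," *FORMATS/FTRTFT*, pp. 152–166, 2004.

[5] A. Saoud, A. Girard, and L. Fribourg, "Assume-guarantee contracts for continuous-time systems," *Automatica*, vol. 134, 109910, 2021.

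[6] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 7, pp. 471–493, 2002.

[7] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Automatic Control*, vol. 53, no. 9, 2008.

[8] T. Zaccherini, S. Liu, and D. V. Dimarogonas, "Observer-based control of multi-agent systems under STL specifications," arXiv:2602.05586, 2026.

[9] M. Nagumo, "Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen," *Proc. Physico-Mathematical Society of Japan*, vol. 24, pp. 551–559, 1942.

[10] J.-X. Zhang and G.-H. Yang, "Prescribed performance fault-tolerant control of uncertain nonlinear systems with unknown control directions," *IEEE Trans. Automatic Control*, vol. 62, no. 12, 2017.

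[11] P. K. Mishra and P. Jagtap, "Approximation-free prescribed performance control with prescribed input constraints," arXiv:2210.06038, 2022.

[12] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[13] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions using funnel control," arXiv:2505.17887, 2025.

[14] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.
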